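## Letter

Claude

*Autonomous unpublished manuscript*

# The Sharp Jacobian Growth Threshold of a Fixed-Time Consensus-Based Nash Equilibrium Seeking Algorithm With Four or More Players

Dear Editor,

This letter determines how far the global Lipschitz assumption can be relaxed in the fixed-time Nash equilibrium (NE) seeking algorithm of Sun *et al.* [1]. We consider strongly monotone games on undirected connected graphs and let the Jacobian of the pseudo-gradient grow like $\|x\|^\gamma$. If $\gamma\le 1/6$, sufficiently large estimator gains still give global fixed-time convergence. For every $\gamma>1/6$ and every number of players $N\ge4$, we construct a single smooth game that defeats all such graphs and all constant gains: from an open set of initial states, the actions escape to infinity in finite time. If the leading exponents 2 and 3 of the algorithm are replaced by $1<p<q$, the threshold becomes $(q-p)/(2q)$, which is always below $1/2$.

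In consensus-based NE seeking, each player evaluates its gradient at an estimate of the action profile. Ye and Hu [2] generated these estimates by leader-following consensus. Global convergence with constant gains is usually proved for Lipschitz pseudo-gradients, as in [3], although [4] weakened the smoothness requirements for asymptotically convergent proximal-point iterations. Finite-time convergence was obtained with a bounded action law in [5], and fixed-time dynamics were developed in [1] and [6]. Tang *et al.* [7] gave sufficient conditions for the fixed-time stability of two-time-scale interconnections. The prescribed-time method in [8] uses gains that diverge at the deadline.

Lipschitz continuity has also been relaxed in centralized optimization, where the Jacobian may grow like a power of the gradient norm [9], [10]. Variational inequalities of this kind can be solved for all powers up to one [11]. On the other hand, fast growth of nonlinearities can obstruct global output feedback stabilization [12]. To our knowledge, neither a growth threshold nor a finite escape example was known for consensus-based fixed-time NE seeking.

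A counterexample faces two obstacles. Firstly, with exact information, the action law of [1] converges in fixed time in every smooth strongly monotone game. Divergence must therefore be powered by the estimation error. Secondly, the game must be chosen before the graph and the gains. In our game, the lag of the estimator sustains a fast oscillation of three players. This oscillation reshapes their averaged action law, as a dither signal does [13], and drives a slow outward spiral. The analysis uses the ideas of averaging, boundary layers, and Chetaev functions [14].

This letter makes three contributions. First, it extends the convergence theorem of [1] to unbounded Jacobians, up to and including the critical exponent, using only two of the seven estimator terms. Second, it proves that this exponent cannot be increased when $N\ge4$. Third, it shows that a restriction on $N$ is needed, because two players tolerate the larger exponent $1/5$.

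**Preliminaries:** Player $i\in\{1,\dots,N\}$, $N\ge2$, has action $x_i\in\mathbb R$ and cost $J_i(x)$. Let $G_i=\partial J_i/\partial x_i$, and let $H$ be the Jacobian of $G=(G_1,\dots,G_N)$. The communication graph has weights $a_{ij}\ge0$, with $a_{ii}=0$, and Laplacian $\mathcal L$. Put $Q_j=\mathcal L+\mathrm{diag}\{a_{1j},\dots,a_{Nj}\}$. The symbols $k$ and $C$ denote positive constants that may change from line to line. The map $\mathrm{sig}^\alpha(s)=|s|^\alpha\mathrm{sign}(s)$ acts entrywise on vectors and satisfies

$$|\mathrm{sig}^\alpha(s_1)-\mathrm{sig}^\alpha(s_2)|\ge2^{1-\alpha}|s_1-s_2|^\alpha,\qquad\alpha\ge1.\tag{1}$$

Assumption 1: The graph is undirected and connected.

Assumption 2: Every $J_i$ is twice continuously differentiable.

Assumption 3: $G$ is strongly monotone, that is, $H(x)+H(x)^T\ge2mI$ for some $m>0$ and all $x$.

Under Assumptions 2 and 3, the unique NE $x^*$ is the zero of $G$, and $\|G(x)\|\ge m\|x-x^*\|$. We use two growth conditions, each with an exponent $\gamma\ge0$.

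Assumption 4: $\|H(x)\|\le L(1+\|G(x)\|)^\gamma$ for all $x$.

Assumption 5: $\|H(x)\|\le L(1+\|x-x^*\|)^\gamma$ for all $x$.

Remark 1: The case $\gamma=0$ is the one treated in [1]. Assumption 5 implies Assumption 4 with a different $L$. We prove convergence under the weaker condition and construct the counterexample under the stronger one.

Lemma 1 [15]: Let $V\ge0$ be absolutely continuous, with $\dot V\le-k(V^{\alpha_1}+V^{\alpha_2})$ almost everywhere and $0<\alpha_1<1<\alpha_2$. Then $V(t)=0$ for $t\ge\frac1{k(1-\alpha_1)}+\frac1{k(\alpha_2-1)}$.

Lemma 2: Under Assumption 1, $Q_j$ is positive definite and $Q_j^{-1}\mathbf 1$ has positive entries.

Proof: The form $z^TQ_jz=\frac12\sum_{i,l}a_{il}(z_i-z_l)^2+\sum_ia_{ij}z_i^2$ vanishes only at $z=0$. If the smallest entry $z_i$ of $z$ is nonpositive, then $(Q_jz)_i\le0$, so $Q_jz\ne\mathbf 1$. ■

Lemma 3 (cf. [10]): Under Assumptions 2 and 4 with $\gamma<1$,

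$$\|G(x+z)-G(x)\|\le C\big((1+\|G(x)\|)^\gamma+\|z\|^{\gamma/(1-\gamma)}\big)\|z\|.$$

Proof: The function $(1+\|G\|)^{1-\gamma}$ is $L$-Lipschitz. Hence $\|H\|\le L((1+\|G(x)\|)^{1-\gamma}+L\|z\|)^{\gamma/(1-\gamma)}$ on the segment from $x$ to $x+z$. Integrate along this segment. ■

Lemma 4: Let $K$ be a compact forward invariant set of a $C^1$ vector field. Let $\varphi\ge0$ be continuous on $K$ and not identically zero on any forward orbit in $K$. Then there are $k,T_0>0$ such that $\int_0^T\varphi\,d\tau\ge kT$ along every orbit in $K$, for all $T\ge T_0$.

Proof: The sets of initial points with $\int_0^n\varphi\,d\tau>1/n$ are relatively open, increase with $n$, and cover $K$. One of them therefore equals $K$. For that $n$, invariance gives $\int_0^T\varphi\,d\tau\ge\lfloor T/n\rfloor/n$. ■

**Main results:** Let $y_i=(y_{i1},\dots,y_{iN})$ be player $i$'s estimate of $x$. For $q\ge p>1$, we study the strategy

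$$\dot x_i=-\phi(G_i(y_i)),\qquad\phi(s)=\eta_1\mathrm{sig}^p(s)+\eta_2\mathrm{sig}^{1/2}(s)\tag{2}$$

$$\dot y_{ij}=-\psi(\xi_{ij}),\qquad\psi(s)=c_1\mathrm{sig}^q(s)+c_2\mathrm{sign}(s)+\psi_0(s)\tag{3}$$

where $\xi_{ij}=\sum_la_{il}(y_{ij}-y_{lj})+a_{ij}(y_{ij}-x_j)$ and $\eta_1,\eta_2,c_1,c_2>0$. The term $\psi_0$ is a finite, possibly empty, nonnegative combination of signed powers with exponents in $(0,q)$. Solutions are maximal Filippov solutions, so $\mathrm{sign}(0)$ takes values in $[-1,1]$. The algorithm of [1] has $p=2$ and $q=3$. Define

$$\gamma^*=\frac{q-p}{2q}.$$

Let $e_{ij}=y_{ij}-x_j$, $e^j=(e_{1j},\dots,e_{Nj})$, and $Y=\|e\|_Q=(\sum_j(e^j)^TQ_je^j)^{1/2}$. Put $P_i=\phi(G_i(x))$, $\hat P_i=\phi(G_i(y_i))$, and $Z=\|G(x)\|$. Since $\dot e^j=\hat P_j\mathbf 1-\psi(Q_je^j)$, Lemma 2 gives

$$\tfrac{d}{dt}\tfrac12Y^2\le-k(c_1Y^{q+1}+c_2Y)+CY\|\hat P\|\tag{4}$$

almost everywhere. In (4), Lemma 5, and Theorems 1 and 3, all constants are independent of $c_1$, $c_2$, and $\psi_0$.

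The next lemma is where the growth exponent enters the convergence proof.

Lemma 5: Let Assumptions 1–4 hold with $\gamma=\gamma^*$. For each $\alpha>0$ there is $C_\alpha$ such that

$$(1+\|H(x)\|^2)\|\hat P-P\|^2\le\alpha Z^{2p}+C_\alpha(Y+Y^{2q}).\tag{5}$$

Proof: Let $\Delta=\max_i|G_i(y_i)-G_i(x)|$. The mean value theorem for $\mathrm{sig}^p$ and the Hölder continuity of $\mathrm{sig}^{1/2}$ give

$$\|\hat P-P\|\le C(Z^{p-1}\Delta+\Delta^p+\Delta^{1/2}).$$

Put $\Lambda=\max\{Z,Y^{q/p}\}$, and note that $p/q=1-2\gamma$.

Case 1: $\Lambda\le1$. Lemma 3 gives $\Delta\le CY$, so the left side of (5) is at most $CY$.

Case 2: $\Lambda>1$. Write $Y=\chi\Lambda^{1-2\gamma}$ with $\chi\in[0,1]$. Lemma 3 gives $\Delta\le C\Lambda^\gamma Y=C\chi\Lambda^{1-\gamma}$, so $\|\hat P-P\|\le C\chi^{1/2}\Lambda^{p-\gamma}$. The left side of (5) is thus at most $C\chi\Lambda^{2p}$. If $C\chi\le\alpha$, this is at most $\alpha(Z^{2p}+Y^{2q})$. Otherwise $\Lambda^{2p}=(Y/\chi)^{2q}\le(C/\alpha)^{2q}Y^{2q}$. ■

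Theorem 1: Let $q\ge p>1$, and let Assumptions 1–4 hold with $\gamma\le\gamma^*$. There are $c^*$ and $T^*$, depending only on $m,L,p,q,\eta_1,\eta_2$ and the graph, with the following property. If $c_1,c_2\ge c^*$, then the state $x=y_1=\dots=y_N=x^*$ is stable, and every solution of (2) and (3) equals it for all $t\ge T^*$.

Proof: We may take $\gamma=\gamma^*$. We add one term to the Lyapunov function of [1]:

$$V=\sum_i\int_0^{G_i(x)}\phi(s)\,ds+\frac{Y^2}2+\frac{Y^{q+1}}{q+1}.$$

This function is positive definite and radially unbounded. The derivative of the sum is $-P^TH\hat P\le-m\|P\|^2+\|P\|\|H\|\|\hat P-P\|$. By (4), the derivative of the other two terms is at most

$$-kc^*(Y+Y^{2q})+C(Y+Y^q)(\|P\|+\|\hat P-P\|).$$

Young's inequality and $Y^2\le Y+Y^{2q}$ yield

$$\dot V\le-\tfrac m2\|P\|^2+C(1+\|H\|^2)\|\hat P-P\|^2-(kc^*-C)(Y+Y^{2q}).$$

Also $\|P\|^2\ge k(Z+Z^{2p})$. Choosing first $\alpha$ small in (5) and then $c^*$ large gives $\dot V\le-k(Z+Z^{2p}+Y+Y^{2q})$. Since $V\le C(Z^{3/2}+Z^{p+1}+Y^2+Y^{q+1})$ and $p\le q$, it follows that $\dot V\le-k(V^{2/3}+V^{2p/(p+1)})$. Lemma 1 completes the proof. ■

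Remark 2: Theorem 1 permits $\psi_0=0$. For bounded $H$ it also permits $q=p=2$, so the cubic term of [1] can be dropped. With exact information, $Y=0$ and $\hat P=P$, and the proof needs no growth condition.

We now construct the counterexample. Let $q>p$, $f=\mathrm{sig}^p$, and $\Phi(s)=|s|^{p+1}/(p+1)$. Note that $f\in C^1$. Let $S$ be the matrix with $Sv=(v_2,-v_1)$ for $v\in\mathbb R^2$.

Choose a smooth $B$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. Choose a smooth $A$ that vanishes on $[0,1]$, has $A'>0$ on $(1,4)$, and is constant on $[4,\infty)$. With $\rho=\|v\|$, put

$$F(v)=A(\rho)v/\rho+B(\rho)Sv,\qquad F(0)=0.$$

In the basis $(v/\rho,Sv/\rho)$, the symmetric part of $DF$ has diagonal entries $A'$ and $A/\rho$, and off-diagonal entry $\rho B'/2$. Multiply $A$ by a constant so large that this matrix is positive semidefinite everywhere. Then $F$ is smooth and monotone, and both $F$ and $(1+\rho)\|DF\|$ are bounded. Moreover, $F$ vanishes only at 0, equals $Sv$ for $\rho\le1$, and is a positive multiple of $v$ for $\rho\ge3$.

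For an angle $\theta$ and an amplitude $\beta\in(0,1]$, let $\omega=(\cos\theta,\sin\theta)$ and

$$g(v)=\big(\beta F_1(v),\ \beta F_2(v)+\omega_1,\ \beta F_2(v)-\omega_1,\ \omega_2\big),\qquad f_i=f(g_i(v)).$$

The fast oscillation will follow the planar system

$$dv/d\tau=-(f_1,\ f_2+f_3).\tag{6}$$

Its size is measured by

$$E(v)=\beta^{-p-1}\big[\Phi(\beta v_2)+\Phi(\omega_1-\beta v_1)+\Phi(\omega_1+\beta v_1)-2\Phi(\omega_1)\big].$$

Since $p+1\ge2$, we have $\Phi(s_1+s_2)+\Phi(s_1-s_2)\ge2\Phi(s_1)+2\Phi(s_2)$, so $E\ge\Phi(v_1)+\Phi(v_2)$. Put $E_0=\Phi(1/4)$. Then $E\le E_0$ implies $\|v\|<1/2$. Define $K=\{v:\|v\|\le3,\ E(v)\ge E_0\}$.

Lemma 6: A solution of (6) that starts in $K$ has $\|v\|<3$ for $\tau>0$, and either $E>E_0$ throughout or $E\equiv E_0$. Along it, $F_2$ does not vanish identically. If $E\equiv E_0$, then $g_1g_2$ does not vanish identically either.

Proof: The numbers $f_1$ and $f_2+f_3$ have the signs of $F_1$ and $F_2$, respectively. Hence $\|v\|$ strictly decreases wherever $\|v\|\ge3$, and 0 is the only equilibrium. In the unit disc,

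$$\nabla E=\beta^{-p}(-f_2-f_3,\ f_1)\tag{7}$$

so $E$ is conserved there. The level set $E=E_0$ is therefore invariant in both time directions, which proves the first statement.

If $F_1$ or $F_2$ vanished identically, one coordinate of $v$ would be constant. The other would be a bounded solution of a scalar autonomous equation. Then $v$ would converge to an equilibrium in $K$, which is impossible. Finally, on $E=E_0$ we have $dg_2/d\tau=\beta f_1$, so $g_2$ is strictly monotone on any interval where $g_1\ne0$. ■

Next we let $\beta$ depend on $\theta$, so that the oscillation pushes a slow variable $w\in\mathbb R^2$ outward.

Lemma 7: There are constants $\mu,\sigma,T_0>0$, a smooth $2\pi$-periodic function $\beta(\theta)\in(0,1]$, and a $C^1$ function $U$ on $\mathbb R^2\setminus\{0\}$ with the following properties. First, $U(Rw)=U(w)+(p+1)\ln R$ for $R>0$. Second, for every $\theta$, every solution of (6) in $K$ with $\beta=\beta(\theta)$, and every $T\ge T_0$,

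$$-\nabla U(\omega)^T(S+\mu I)\int_0^T(f_2-f_3,\ f_4)\,d\tau\ge2\sigma T.\tag{8}$$

Proof: Write $f_2-f_3=2f(\omega_1)+d$, where

$$d=f(\omega_1+\beta F_2)+f(\omega_1-\beta F_2)-2f(\omega_1).$$

Then $|d|\le d_1\beta$, with $d_1$ depending only on $F$ and $p$. For $s,\omega_1>0$ we have $f'(\omega_1+s)>f'(\omega_1-s)$. Hence $d\ge0$ when $\omega_1\ge0$, and $d>0$ when $\omega_1>0$ and $F_2\ne0$.

Let $D$ be the mean of $d$ over $[0,T]$, and let $\mathcal I=[\pi/6,\pi/3]$. Apply Lemmas 4 and 6 with $\beta=1$, treating $\theta\in\mathcal I$ as a constant state. They give $d_0,T_0>0$ such that $D\ge d_0$ for these parameters and all $T\ge T_0$.

Let $W(w)=2\Phi(w_1)+\Phi(w_2)$. Choose a smooth $2\pi$-periodic $h$ with $h'=1$ on $[0,2\pi]\setminus\mathcal I$, and put $U(w)=\ln W(w)+\kappa h(\arg w)$. The left side of (8), divided by $T$, is a continuous function $\Theta(\theta,D,\mu)$. Direct calculation gives

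$$\Theta(\theta,D,0)=\frac{f(\omega_2)D}{W(\omega)}+\kappa h'(\theta)\big((p+1)W(\omega)+\omega_1D\big).$$

Fix $\kappa>0$ so small that this is positive on $\mathcal I\times[d_0,d_1]$. It is also positive on $([0,\pi/6]\cup[\pi/3,\pi/2])\times[0,d_1]$ and on $[\pi/2,2\pi]\times\{0\}$, because there the first term is nonnegative and the second is positive.

By compactness, there are $\mu,\sigma>0$ and $\delta\in(0,1)$ such that $\Theta(\theta,D,\mu)\ge2\sigma$ on the first two sets and on $[\pi/2,2\pi]\times[-d_1\delta,d_1\delta]$. Choose $\beta(\theta)\in[\delta,1]$ equal to 1 on $\mathcal I$ and to $\delta$ on $[\pi/2,2\pi]$. Then $(\theta,D)$ always lies in one of these three sets. ■

From now on, $\beta=\beta(\theta)$ and

$$\gamma^*<\gamma<\min\{2\gamma^*,1/2\}.\tag{9}$$

Let $b$ and $r$ be smooth positive functions on $\mathbb R^2$ with $b(w)=\|w\|\beta(\arg w)$ and $r(w)=\|w\|^{1-\gamma}$ for $\|w\|\ge1$. For a constant $M>0$, define

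$$u=(x_1,\ x_2+x_3),\qquad w=(S+\mu I)(x_2-x_3,\ x_4),$$

$$v=u/r(w),\qquad\zeta=Mu+b(w)F(v).$$

The game is given by

$$G(x)=(\zeta_1,\ \zeta_2+w_1,\ \zeta_2-w_1,\ w_2,\ x_5,\dots,x_N),\qquad J_i(x)=\int_0^{x_i}G_i(s,x_{-i})\,ds\tag{10}$$

where $x_{-i}$ denotes the actions of the other players.

Lemma 8: For large $M$, the game (10) has $C^\infty$ costs, satisfies Assumptions 3 and 5, and has $x^*=0$.

Proof: Smoothness and $G(0)=0$ are immediate. We have

$$\partial_u\zeta=MI+(b/r)DF(v),\qquad\partial_w\zeta=F(v)\nabla b^T-(b/r)DF(v)v\,\nabla r^T.$$

The first matrix has norm at most $M+C(1+\|w\|)^\gamma$. The second is bounded independently of $M$, because $F$, $DF(v)v$, $\nabla b$, and $b\nabla r/r$ are bounded. This proves Assumption 5.

For $z\in\mathbb R^N$, put $z_+=(z_1,z_2+z_3)$ and $z_-=(z_2-z_3,z_4)$. Monotonicity of $F$ gives

$$z^THz\ge M\|z_+\|^2-C\|z_+\|\|z_-\|+\mu\|z_-\|^2+\sum_{i\ge5}z_i^2.$$

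Assumption 3 follows once $4M\mu>C^2$. ■

The game is now fixed. Take any graph satisfying Assumption 1, any gains, and any $\psi_0$, and rescale time so that $\eta_1=1$. The variables $(x_j,e^j)_{j\le4}$ form an autonomous subsystem. Until the end of Lemma 9, $e$ consists of these four columns, and constants may depend on the graph and on all gains.

By Lemma 2, $\ell_{ij}=c_1^{-1/q}(Q_j^{-1}\mathbf 1)_i$ is positive. The energy supplied by the estimator lag will be described by

$$\Pi=|g_1|^{p+p/q}\big(\ell_{21}f'(g_2)+\ell_{31}f'(g_3)\big)+(f_2+f_3)f'(g_1)\big(\ell_{12}\mathrm{sig}^{p/q}(g_2)+\ell_{13}\mathrm{sig}^{p/q}(g_3)\big).$$

Consider solutions of (6) with $E\equiv E_0$. By Lemmas 4 and 6, the integral of the first term grows at least linearly in time, uniformly in $\theta$ and the solution. The last factor of the second term is an increasing function of $F_2$, with value $\chi_0=(\ell_{12}-\ell_{13})\mathrm{sig}^{p/q}(\omega_1)$ at $F_2=0$. Since $f_2+f_3$ has the sign of $F_2$, the second term is at least

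$$\chi_0(f_2+f_3)f'(g_1)=-\frac{\chi_0}\beta\frac{df_1}{d\tau}.$$

The integral of this expression is uniformly bounded. We can therefore fix $T\ge T_0$ such that

$$\int_0^T\Pi\,d\tau\ge1\quad\text{for every }\theta\text{ and every solution of (6) with }E\equiv E_0.\tag{11}$$

Let $\bar\Gamma=1+\sup_{i,v,\theta}|f_i|$. Fix $\bar Y>1$ so large that

$$\sum_{j\le4}(Q_jz^j)^T\big(\Gamma_j\mathbf 1-c_1\mathrm{sig}^q(Q_jz^j)\big)\le-1\quad\text{if }\|z\|_Q\ge\bar Y-1\text{ and all }|\Gamma_j|\le\bar\Gamma.\tag{12}$$

Let $\Omega$ be the set of states of the subsystem with $\|w\|\ge1$, $\|e\|_Q\le\bar Y\|w\|^{p/q}$, and $v\in K$, where $K$ is taken at $\theta=\arg w$.

Lemma 9: There is $R_0$ with the following property. Every solution starting in $\Omega$ with $R=\|w(0)\|\ge R_0$ exists up to $t_1=TR^{1-p-\gamma}$, satisfies $\|w\|\ge R/2$ until then, and lies in $\Omega$ at $t_1$. Moreover,

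$$\sigma TR^{-\gamma}\le U(w(t_1))-U(w(0))\le1.\tag{13}$$

Proof: Introduce

$$\tau=R^{p-1+\gamma}t,\quad z=R^{-p/q}e,\quad\Gamma_i=R^{-p}\hat P_i,\quad\varepsilon=R^{\gamma-2\gamma^*},\quad\lambda=R^{-\gamma}.$$

By (9), $\varepsilon\to0$ and $\lambda=o(\varepsilon)$ as $R\to\infty$. The latter relation is exactly the condition $\gamma>\gamma^*$. Take $g$, $E$, and $\omega$ at the initial angle $\theta=\arg w(0)$. All $O$ and $o$ terms below are uniform over the solutions considered.

Step 1 (rescaled equations): Work on the initial part of $0\le\tau\le T$ on which

$$\|v\|\le4,\qquad\|z\|_Q\le\bar Y+1,\qquad\|w-w(0)\|\le R/2.\tag{14}$$

There $G_i(y_i)=O(R)$, so $\Gamma_i=O(1)$. From (2),

$$d(w/R)/d\tau=-\lambda(S+\mu I)(\Gamma_2-\Gamma_3,\ \Gamma_4).\tag{15}$$

Hence $w/R=\omega+O(\lambda)$. Replacing $x$ by $y_i$ changes $w/R$ by $O(R^{-2\gamma^*})=O(\lambda)$ and changes $u/R^{1-\gamma}$ by $\varepsilon(z_{i1},z_{i2}+z_{i3})$. The term $Mu/R$ is $O(\lambda)$. So is the contribution $O(R^{1/2-p})$ of the $\eta_2$ term to $\Gamma_i$. Consequently,

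$$\Gamma_i=f\big(g_i(v+\varepsilon(z_{i1},\ z_{i2}+z_{i3}))\big)+O(\lambda)\tag{16}$$

$$dv/d\tau=-(\Gamma_1,\ \Gamma_2+\Gamma_3)+O(\lambda)\tag{17}$$

$$\varepsilon\,dz^j/d\tau=\Gamma_j\mathbf 1-c_1\mathrm{sig}^q(Q_jz^j)+o(1).\tag{18}$$

The remainder in (18) contains the sign term and $\psi_0$.

For large $R$, (16) gives $|\Gamma_j|\le\bar\Gamma$, so $\|z\|_Q$ decreases near $\bar Y+1$ by (12). Equation (17) is an $o(1)$ perturbation of (6), so $\|v\|$ decreases near 4. Together with (15), this shows that the solution exists and satisfies (14) on all of $[0,T]$. The upper bound in (13) follows from (15).

Suppose now that the remaining assertions fail for a sequence of solutions with $R\to\infty$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $\theta$ converges and $v$ converges uniformly to a solution $\bar v$ of (6) in $K$. Then $\Gamma_i\to f(g_i(\bar v))$ uniformly. We show that the assertions hold far along this subsequence, which is a contradiction.

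Step 2 (estimation error): Fix $\tau_1\in(0,T]$ and put

$$\bar z_{ij}=\ell_{ij}\,\mathrm{sig}^{p/q}\big(g_j(\bar v(\tau_1))\big).$$

Then $c_1\mathrm{sig}^q(Q_j\bar z^j)=f(g_j(\bar v(\tau_1)))\mathbf 1$. Let $X=\|z-\bar z\|_Q^2$ and $\alpha>0$. By (1), (18), and the uniform convergence of $\Gamma_j$, there is $\tau_0<\tau_1$ such that, for large $R$,

$$\varepsilon\,dX/d\tau\le-kX^{(q+1)/2}+\alpha\quad\text{on }[\tau_0,\tau_1]$$

with $k$ independent of $\alpha$. Thus $X$ decreases at rate at least $\alpha/\varepsilon$ whenever $kX^{(q+1)/2}\ge2\alpha$. Since $X$ is bounded and $\varepsilon\to0$, eventually $kX(\tau_1)^{(q+1)/2}\le2\alpha$. As $\alpha$ is arbitrary, $z(\tau_1)\to\bar z$.

By (12), $\|\bar z\|_Q<\bar Y-1$. Taking $\tau_1=T$ and using $\|w\|/R\to1$, we see that the error bound defining $\Omega$ eventually holds at $\tau=T$.

Step 3 (persistence of the oscillation): Lemma 6 gives $\|\bar v(T)\|<3$. If $E(\bar v(T))>E_0$, the final state eventually lies in $\Omega$ by continuity.

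Otherwise $E(\bar v)\equiv E_0$. The arguments of $g_i$ in (16) then eventually lie in the unit disc, where $F(v)=Sv$. Since $f\in C^1$ and $\lambda=o(\varepsilon)$,

$$\Gamma_1=f_1+\varepsilon\beta f'(g_1)(z_{12}+z_{13})+o(\varepsilon),$$

$$\Gamma_i=f_i-\varepsilon\beta f'(g_i)z_{i1}+o(\varepsilon),\qquad i=2,3.$$

Combining these expansions with (7) and (17) gives

$$\frac{\beta^{p-1}}\varepsilon\frac{dE}{d\tau}=f_1\big(f'(g_2)z_{21}+f'(g_3)z_{31}\big)+(f_2+f_3)f'(g_1)(z_{12}+z_{13})+o(1).$$

By Step 2, the right side converges boundedly on $(0,T]$ to $\Pi$ evaluated along $\bar v$. Hence (11) and $\beta\le1$ give $E(v(T))\ge E_0+\varepsilon/2$ for large $R$. The function $E$ is $C^1$ in $(v,\theta)$, so replacing the initial angle by the final one changes it by only $O(\lambda)=o(\varepsilon)$. The final state again lies in $\Omega$.

Step 4 (outward drift): By (15) and the scaling property of $U$, the increment of $U(w)$ over $0\le\tau\le T$, divided by $\lambda$, converges to the left side of (8) along $\bar v$. This limit is at least $2\sigma T$, which gives the lower bound in (13). ■

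Theorem 2: Let $q>p>1$, $\gamma>\gamma^*$, and $N\ge4$. There is a game with $C^\infty$ costs that satisfies Assumptions 3 and 5 and has the following property. For every graph satisfying Assumption 1, all gains $\eta_1,\eta_2,c_1,c_2>0$, and every $\psi_0$, there is a nonempty open set of initial states from which every solution of (2) and (3) satisfies

$$\|x(t)\|\to\infty\quad\text{as }t\uparrow t_\infty,\quad\text{for some }t_\infty<\infty.$$

This set contains states at which all estimates are exact.

Proof: Decreasing $\gamma$ strengthens Assumption 5, so we may assume (9) and use the game (10). We have $U(w)=(p+1)\ln\|w\|+O(1)$. Start in the interior of $\Omega$, with $U_0=U(w(0))$ so large that $U(w)\ge U_0$ implies $\|w\|\ge R_0$. States with $\|v\|=2$, $e=0$, and large $\|w\|$ qualify, as do all nearby states.

Repeated use of Lemma 9 gives times $0=t_0<t_1<\cdots$ at which the state lies in $\Omega$. Let $U_n$ and $R_n$ be the values of $U(w)$ and $\|w\|$ at $t_n$. If the increasing sequence $U_n$ were bounded, then $R_n$ would be bounded, and (13) would keep the increments of $U_n$ away from zero. Hence $U_n\to\infty$ and $R_n\to\infty$. By (13) again,

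$$t_{n+1}-t_n\le\sigma^{-1}R_n^{1-p}(U_{n+1}-U_n)\le C\int_{U_n}^{U_{n+1}}\exp\Big(-\frac{p-1}{p+1}s\Big)ds.$$

Summing gives $t_\infty=\lim t_n\le C\|w(0)\|^{1-p}$. Since $\|w\|\ge R_n/2$ on $[t_n,t_{n+1}]$, we obtain $\|x(t)\|\to\infty$.

It remains to check that the decoupled variables $(x_j,e^j)$, $j\ge5$, do not end the solution earlier. Let $Y_j^2=(e^j)^TQ_je^j$, and choose $C_0$ with $|e_{jj}|\le C_0Y_j$. If $|x_j|\ge C_0Y_j$, then $x_j\dot x_j\le0$. If $|x_j|\le C_0Y_j$, then $\dot Y_j\le-kY_j^q+C(1+Y_j^p)<0$ for large $Y_j$. Thus $\max\{|x_j|,C_0Y_j\}$ stays bounded from any initial value. ■

The last result shows that Theorem 2 does not extend to two players.

Theorem 3: Let $N=2$ and $q>p>1$. Under Assumptions 1–3 and 5 with $\gamma\le(q-p)/(q+p)$, the conclusion of Theorem 1 holds.

Proof: Take $x^*=0$ and $\gamma=(q-p)/(q+p)$, so that $q(1-\gamma)=p(1+\gamma)$. For a small $\alpha\in(0,1)$, put

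$$\Lambda=\max\{\Lambda_1,\Lambda_2\},\qquad\Lambda_1=(|x_1|^{p+1}+|x_2|^{p+1})^{1/(p+1)},\qquad\Lambda_2=(Y/\alpha)^{1/(1-\gamma)}.$$

For $\Lambda\ge1$, Assumption 5 gives $|G_i(y_i)|\le C\Lambda^{1+\gamma}$ and $|G_i(y_i)-G_i(x)|\le C\alpha\Lambda$, with $C$ independent of $\alpha$.

Case 1: $\Lambda=\Lambda_1$. Let $s_i=x_iG_i(y_i)$. For $\alpha$ small enough, Assumption 3 gives $s_1+s_2\ge k\Lambda^2$. Applying (1) to $s_1$ and $-s_2$ yields

$$\Lambda_1^p\dot\Lambda_1\le-\eta_1\big(\mathrm{sig}^p(s_1)+\mathrm{sig}^p(s_2)\big)+C\Lambda^{p+1}\le-k\Lambda^{2p}+C\Lambda^{p+1}.$$

Case 2: $\Lambda=\Lambda_2$. By (4), $\dot Y\le(C-kc_1\alpha^q)\Lambda^{p(1+\gamma)}$. Hence $\dot\Lambda_2\le-\Lambda^p$ for large $c_1$.

Thus $\dot\Lambda\le-k\Lambda^p$ almost everywhere above a level $\Lambda_0$ that does not depend on the estimator gains. Every solution enters the compact set $\{\Lambda\le\Lambda_0\}$ within a fixed time and stays there. On this set the left side of (5) is at most $CY$, so the proof of Theorem 1 applies. ■

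**Example:** We specialize the theorems to the algorithm of [1], for which $\gamma^*=1/6$. The following statements are analytical, and no simulation is used. Take $\gamma=1/5$ in Assumption 5. By Theorem 3, sufficiently large estimator gains solve every strongly monotone two-player game of this class in fixed time.

With four players, the game (10) belongs to the same growth class and defeats all gains. At distance of order $R$ from the NE, its estimation errors are only $O(R^{2/3})$. Consider one time window of length of order $R^{-6/5}$. When the oscillation is near its lower limit, the lag increases its normalized energy by order $R^{-2/15}$, while damping and drift change that energy by only $O(R^{-1/5})$. The oscillation therefore survives, and the actions escape within time $O(1/R)$.

Raising the estimator exponent from 3 to $10/3$ restores fixed-time convergence for large gains, by Theorem 1. By Theorem 2, no exponent $q\in(2,10/3)$ works for the whole class.

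**Conclusion:** For strongly monotone games with at least four players, the constant-gain strategy (2) and (3) with $q>p>1$ tolerates Jacobian growth exactly up to the exponent $(q-p)/(2q)$. The bounded-Jacobian assumption of [1] can thus be relaxed to growth exponent $1/6$ and no further, and no choice of $q>p>1$ reaches $1/2$. The exact thresholds for two and three players remain open. The counterexample does not cover state-dependent or time-varying gains, which are natural candidates for passing this limit.

## References

[1] M. Sun, J. Liu, L. Ren, and C. Sun, "Fixed-time consensus-based Nash equilibrium seeking," *IEEE/CAA J. Autom. Sinica*, vol. 11, no. 1, pp. 267–269, 2024.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, no. 9, pp. 4811–4818, 2017.

[3] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Autom. Control*, vol. 64, no. 3, pp. 1077–1092, 2019.

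[4] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial decision information: Monotonicity, smoothness and proximal-point algorithms," in *Proc. IEEE Conf. Decision and Control*, 2022.

[5] X. Fang, J. Lü, and G. Wen, "Distributed finite-time Nash equilibrium seeking for non-cooperative games," *CSIAM Trans. Appl. Math.*, vol. 2, no. 1, pp. 162–174, 2021.

[6] J. I. Poveda, M. Krstić, and T. Başar, "Fixed-time Nash equilibrium seeking in time-varying networks," *IEEE Trans. Autom. Control*, vol. 68, no. 4, pp. 1954–1969, 2023.

[7] M. Tang, M. Krstic, and J. I. Poveda, "On fixed-time stability for a class of singularly perturbed systems using composite Lyapunov functions," arXiv:2408.16905, 2024.

[8] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Prescribed-time distributed generalized Nash equilibrium seeking," arXiv:2603.16865, 2026.

[9] J. Zhang, T. He, S. Sra, and A. Jadbabaie, "Why gradient clipping accelerates training: A theoretical justification for adaptivity," in *Proc. Int. Conf. Learning Representations*, 2020.

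[10] Z. Chen, Y. Zhou, Y. Liang, and Z. Lu, "Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization," in *Proc. Int. Conf. Machine Learning*, 2023.

[11] D. Vankov, A. Nedić, and L. Sankar, "Adaptive methods for variational inequalities under relaxed smoothness assumption," arXiv:2402.05691, 2024.

[12] F. Mazenc, L. Praly, and W. P. Dayawansa, "Global stabilization by output feedback: Examples and counterexamples," *Syst. Control Lett.*, vol. 23, no. 2, pp. 119–125, 1994.

[13] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, no. 5, pp. 660–667, 1976.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[15] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, pp. 2106–2110, 2012.
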